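\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A counting proof of Ryabko's theorem on computable randomness tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistical test for random number generators should sooner or later detect every deviation from randomness in a prescribed class. Ryabko proposed a test that applies computable approximations of prefix-free Kolmogorov complexity to all prefixes of the sample, with a weight for each prefix length. He proved that it is consistent for a sequence whenever the number of bits saved by compressing its prefixes, less a penalty for the weights, tends to infinity. We give a simpler proof of this theorem, replacing a misprinted minimum in the statistic by the maximum that his argument uses. The significance level follows from one injection, a known device that replaces a prefix by its codeword. Neither the Kraft inequality nor a union bound is needed. The proof allows any weights in $(0,1]$, summable or not, and needs the hypothesis only along a subsequence.
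\end{abstract}

\textbf{keywords:} randomness testing, random number generator, consistent test, prefix-free code, Kolmogorov complexity, algorithmic information theory.

\section{Introduction and the statement of the problem}

Randomness has been studied in two traditions. Algorithmic information theory (AIT) defines when an individual sequence is random \cite{ml,lv,dh}. Developers of random number generators examine finite samples with batteries of statistical tests \cite{nist,u01}. Data compression links the two, since a sample that can be noticeably compressed is unlikely to come from a fair coin \cite{rm}.

Ryabko \cite{ry} used this link to construct a computable test for deviations that need not be stationary. His main result, \cite[Theorem 2]{ry}, says that the test is consistent for every sequence $x$ with
\begin{equation}\label{ry-cond}
\liminf_{m\to\infty}\bigl(m-K(x|_1^m)-\log(1/\omega_m)\bigr)=\infty .
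\end{equation}
Here $K$ is prefix-free complexity, $x|_1^m=x_1\ldots x_m$, and the weights satisfy $\omega_m>0$ and $\sum_m\omega_m\le 1$. Most of the proof is spent on the significance level $\alpha$. A separate test is introduced for each length $m$, the Kraft inequality bounds its level by $\alpha\omega_m$, and these bounds are added.

The shortest earlier route that we know is the textbook argument for one direction of Schnorr's characterization of randomness; see \cite{ch,dh}, and \cite[Proposition 2.21]{bg} for an integral form. It bounds the probability that some prefix is compressible by $c$ bits by
\begin{equation}\label{book}
\sum_{w:\,K(w)\le |w|-c}2^{-|w|}\;\le\;2^{-c}\sum_w 2^{-K(w)}\;\le\;2^{-c}.
\end{equation}
This takes three steps: a union bound over words, a comparison of terms, and the Kraft inequality, which has a proof of its own.

The purpose of this article is to prove Ryabko's theorem without any of these steps. We map the rejected $n$-bit samples one-to-one into the words of length $n-c$, where $c=\lceil\log(1/\alpha)\rceil$. No sum appears, and the only property of codes that is used is the definition of a prefix-free code.

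The idea of replacing a prefix by its codeword and copying the remaining letters is not ours. It is the standard proof of the inequality $C(wz)\le K(w)+|z|+O(1)$, where $C$ is plain complexity. Nies, Stephan and Terwijn \cite{nst} used it, together with finite-stage approximations, in their characterization of 2-randomness; a related count appears in \cite[Section 4]{bm}. Bounding probabilities by encodings is surveyed in \cite{mm}. Our contribution is only the observation that this substitution, padded to a fixed length, gives the level of Ryabko's test directly and with no loss in the constant.

The next part fixes the definitions. The third part describes the test and proves the theorem and two corollaries, and the last part concludes. The results of \cite{ry} on p-values and on the Lempel--Ziv code are independent of this theorem and are not considered here.

\section{Definitions and auxiliary notions}

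\subsection*{The model.}
Words and sequences are binary, $|w|$ is the length of a word $w$, and logarithms are to base 2. Under the null hypothesis $H_0$, all $2^n$ samples of length $n$ are equally likely.

\subsection*{Statistical tests.}
For each $\alpha\in(0,1)$ and each $n\ge1$, a test specifies the $n$-bit samples on which $H_0$ is rejected. Its significance level is at most $\alpha$ if, for every $n$, there are at most $\alpha 2^n$ such samples. The test is \emph{consistent} for an infinite sequence $x$ if, for every $\alpha\in(0,1)$, it rejects $x|_1^n$ for all sufficiently large $n$. These are the definitions used in \cite{ry}.

\subsection*{Prefix-free codes.}
A map $\phi$ from words to words is a \emph{prefix-free code} if $\phi(u)$ is not a prefix of $\phi(v)$ whenever $u\ne v$. Thus any word begins with $\phi(w)$ for at most one $w$.

\subsection*{Kolmogorov complexity and its approximations.}
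Fix an optimal prefix-free machine, and let $K(v)$ be the length of its shortest program for the word $v$ \cite{lv}. A sequence $x$ is \emph{random} if $m-K(x|_1^m)$ is bounded from above. It is \emph{$\sigma$-compressible} if $K(x|_1^m)\le\sigma m+o(m)$ \cite{ta}.

Let $\hat K(t,v)$, $t=1,2,\ldots$, be a function with positive integer values and the following two properties:
\begin{itemize}
\item[(A)] for every $t$ there is a prefix-free code $\phi_t$ such that $|\phi_t(v)|\le\hat K(t,v)$ for all $v$;
\item[(B)] $\lim_{t\to\infty}\hat K(t,v)=K(v)$ for every $v$.
\end{itemize}
The approximation in \cite{ry} is described as convergent and as prefix-free for each $t$. The latter means that its values are the lengths of a prefix-free code, so both properties hold. We make no monotonicity assumption.

A computable $\hat K$ is obtained in the usual way. Run all programs in dovetailed fashion for $t$ steps, continuing if necessary until one of them outputs $v$. Let $\phi_t(v)$ be the first among the shortest programs found for $v$, and put $\hat K(t,v)=|\phi_t(v)|$. Property (A) holds because the halting programs form a prefix-free set. Property (B) holds because a shortest program for $v$ is eventually found.

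\section{The computable test and its consistency}

Take weights $\omega_m\in(0,1]$ and positive integers $f(n)$ with $f(n)\to\infty$. Define
\begin{equation}\label{stat}
\tau(x|_1^n)=\max_{1\le m\le n}\Bigl(m-\hat K(f(n),x|_1^m)-\log\frac1{\omega_m}\Bigr),
\end{equation}
and use the rule
\begin{equation}\label{test}
\text{reject $H_0$ if and only if }\ \tau(x|_1^n)\ge\log(1/\alpha).
\end{equation}
The rule is decidable when $\alpha$ is rational, $\hat K$ and $f$ are computable, and $\omega$ is a computable sequence of rationals. Indeed, it asks whether $\alpha\,\omega_m2^{m-\hat K(f(n),x|_1^m)}\ge1$ for some $m\le n$.

In \cite{ry} the statistic is printed with $\min$ in place of $\max$. This is a misprint: the term with $m=1$ is never positive, so the printed test would never reject. Both the description of the test as a battery and the proof in \cite{ry} refer to the maximum.

\begin{theorem}\label{main}
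Let $\hat K$ satisfy (A) and (B), let $f(n)\to\infty$, and let $0<\omega_m\le1$ for all $m$. Then

i) the significance level of the test (\ref{test}) is at most $\alpha$;

ii) the test is consistent for every sequence $x$ such that
\begin{equation}\label{cond}
\sup_m\bigl(m-K(x|_1^m)-\log(1/\omega_m)\bigr)=\infty .
\end{equation}
\end{theorem}

Positive weights with $\sum_m\omega_m\le1$ lie in $(0,1]$, and (\ref{ry-cond}) implies (\ref{cond}). So Theorem~\ref{main} contains \cite[Theorem 2]{ry}, with the same statistic and the same threshold.

\begin{corollary}\label{c1}
If, in addition, $\log(1/\omega_m)=o(m)$, then the test is consistent for every $\sigma$-compressible sequence with $\sigma<1$.
\end{corollary}

\begin{corollary}\label{c2}
If $\omega_m=1$ for all $m$, then the test is consistent for every non-random sequence.
\end{corollary}

\medskip
{\it Proof of the theorem.}
i) Fix $n$ and $\alpha$, and put $\phi=\phi_{f(n)}$ and $c=\lceil\log(1/\alpha)\rceil$. By (A) and $\omega_m\le1$, a rejected sample can be written as $wz$ with $|w|-|\phi(w)|\ge\log(1/\alpha)$. The left side is an integer, so it is at least $c$. Choose one such splitting for each rejected sample and map
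\begin{equation}\label{inj}
wz\ \longmapsto\ \phi(w)\,z\,0\ldots0 ,
\end{equation}
appending as many zeros as are needed to reach length $n-c$. The image determines the sample: the unique codeword with which it begins gives $w$, and the next $n-|w|$ letters are $z$. Hence at most $2^{n-c}\le\alpha2^n$ samples are rejected.

ii) Given $\alpha$, use (\ref{cond}) to fix $m$ with
\[
m-K(x|_1^m)-\log(1/\omega_m)>\log(1/\alpha).
\]
By (B), the $m$-th term in (\ref{stat}) tends to the left side as $n\to\infty$. So $x|_1^n$ is rejected for all sufficiently large $n$. The theorem is proved.

\medskip
For example, let $n=8$, $c=2$ and $\phi(00000)=10$. Then (\ref{inj}) sends $00000\,110$ to the six-letter word $10\,110\,0$. The position at which the sample was split need not be recorded, because it is the length of the decoded word. This is why the proof pays no penalty for trying all $m$.

\medskip
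{\it Proof of the corollaries.}
In Corollary~\ref{c1}, the expression in (\ref{cond}) is at least $(1-\sigma)m-o(m)$, which is unbounded. In Corollary~\ref{c2}, condition (\ref{cond}) is the definition of a non-random sequence.

\medskip
Corollary~\ref{c1} is stated in \cite{ry} with no condition on the decay of the weights. Some condition is necessary: for $\omega_m=2^{-m}$, every term in (\ref{stat}) is negative and the test never rejects. The polynomially decreasing weights suggested in \cite{ry}, such as $1/(m(m+1))$, satisfy our condition.

Corollary~\ref{c2} is classical in substance. It is the universal test of Martin-L\"of \cite{ml} in Schnorr's form \cite{ch,dh}, run for a finite time on each sample, and it also follows from (\ref{book}). We record it because \cite{ry} interprets the term $\log(1/\omega_m)$ as a cost of computability. With consistency defined as above, the corollary shows that a computable test can do without this term.

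\section{Conclusion}

Ryabko's theorem rests on two elementary facts. A rejected sample can be rewritten reversibly with $\lceil\log(1/\alpha)\rceil$ fewer bits, which gives the significance level. A fixed prefix is eventually compressed down to its complexity, which gives consistency. The textbook estimate (\ref{book}) is already short, so the gain over it is modest: its three steps, including the Kraft inequality, are replaced by the single injection (\ref{inj}). As in \cite{ry}, no bound is given on the sample size at which rejection begins.

\end{document}
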